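# UNMATCHED PROJECTOR/BACKPROJECTOR PAIRS IN ROW ITERATIONS: STABILITY, ACCELERATION AND SEMI-CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the backprojector is not the transpose of the projector, a view-by-view reconstruction method can diverge even though the simultaneous method with the same pair converges. We analyze such methods for two-dimensional parallel-beam and fan-beam tomography on sufficiently fine grids. The two operators carry different smooth positive weights, and the mismatch need not be small. We assume that the $p$ views are visited in an evenly spread order, with a relaxation parameter at most a small multiple of $1/\log p$. If the continuous pair has an eigenvalue with negative real part, the iteration diverges. If all its eigenvalues have positive real part then, up to a fixed fraction of the resolution limit of the data, $n$ steps with one view each are close in operator norm to $n$ steps with all $p$ views. In this range the worst-case noise error grows like the square root of the number of sweeps, and early stopping gives the optimal order for images in $H^s$, $0<s<1/2$. With sufficient fixed oversampling, an $N\times N$ problem needs $O(\log N)$ sweeps per digit. The constants do not depend on the resolution. The regularization result extends, with an additional error term, to parallel-beam pairs such as Joseph's projector with a pixel-driven backprojector.

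**Key words.** unmatched backprojector, row-action methods, ordered subsets, semi-convergence, computed tomography

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction.

Many algebraic methods in computed tomography (CT) update the image after each view. If $A_j$, $B_j$ and $b_j$ denote the projector, the backprojector and the data of the $j$th view, the basic row iteration is

$$x^{j}=x^{j-1}+\omega B_j(b_j-A_jx^{j-1}),\qquad x^0=0, \tag{1}$$

where the $p$ views are repeated cyclically. Its simultaneous counterpart uses the average of all $p$ corrections in each step. Practitioners prefer (1) because one of its steps appears to achieve as much as a simultaneous step, at $1/p$ of the cost [14], provided that the views are well ordered [8], [12], [18].

Often $B_j$ is not the transpose of $A_j$. Physical effects such as attenuation may be left out of the backprojector [29], and the two operators may be discretized differently. The steps of (1) then need not be contractions, and there is no objective function to decrease. One would like to know which pairs can be used, whether the acceleration survives, and how the noise propagates.

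Our starting point is the work of Elfving and Hansen [5], who treat both unmatched pairs and row iterations as stationary methods. They characterize convergence by the eigenvalues of the iteration matrix, and they bound the noise error by a multiple of the number of iterations, while their experiments suggest square-root growth. Their constants involve the powers of the iteration matrix and are not controlled under grid refinement. Later work restores convergence of unmatched simultaneous methods by a shift [4] or by GMRES [10]. Randomly chosen unmatched rows are analyzed in expectation in [20], under spectral conditions on the discrete matrices.

More is known for matched pairs. Noise bounds appear in [6], [16], and a spectral discussion of the fast initial convergence in [11]. On the disc, the effect of the order can be studied with orthogonal polynomials [9], [23]. Random row selection gives the acceleration in expectation [27]. For cyclic orders, however, the explicit general bounds [24], [25], [28] require at least about as many sweeps as the condition number of the normal equations, which is at least of order $N$ for an $N\times N$ image. The classical comparison with a simultaneous method by strong underrelaxation [3] concerns the regime $\omega p\ll1$, where there is no acceleration.

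We answer the three questions for evenly spread orders and $\omega\le c/\log p$. Apart from the borderline case of eigenvalues on the imaginary axis, stability is decided by the spectrum of the *continuous, simultaneous* pair. In the stable case the full factor $p$ is gained, and the square-root law holds with upper and lower bounds that are uniform in the resolution (Theorems 1 and 2). The mismatch may be comparable to the largest singular value of the projector, whereas a perturbation analysis as in [5] needs it to be small relative to the smallest one.

The main idea is that the error component at spatial frequency $2^k$ changes little during $2^k$ steps, while a fixed multiple of $2^k$ well-spread views already integrate that component accurately over all angles. Each frequency can therefore be averaged on its own time scale.

Section 2 describes the problem and states the main results. Section 3 derives three properties of the discretized pair, on which the convergence analysis in Section 4 rests. Section 5 treats standard discretization schemes and gives examples.

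We write $\|\cdot\|$ for the $L^2$ norm and the induced operator norm, $^*$ for the adjoint, $\rho$ for the spectral radius, and $H^r$ for the Sobolev spaces on $\mathbb R$ or $\mathbb R^2$. A *block* $W$ is a set of consecutive indices, and $G_W$ is the stacked operator $u\mapsto(G_ju)_{j\in W}$. The constants in $\lesssim$ and $\asymp$ do not depend on the grids, on $\omega$, or on the number of steps.

## 2. The Reconstruction Problem.

**2.1. The Pair.** Images are supported in $\bar\Omega$, where $\Omega=(0,1)^2$, and views are labeled by $t\in\mathbb T=\mathbb R/\mathbb Z$. Let $U\supset\bar\Omega$ be an open disc, and let $\phi(x,t)$ be the detector coordinate of the ray through $x\in U$. For parallel beams $\phi=x\cdot\theta(t)$, with $\theta(t)=(\cos2\pi t,\sin2\pi t)$. For fan beams $\phi$ is the fan angle seen from a source at angle $2\pi t$ on a circle surrounding $\bar U$. Given weights $w,\hat w\in C_c^\infty(U\times\mathbb T)$ that are positive on $\bar\Omega\times\mathbb T$, put

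$$R^w_tu(z)=\int u(x)\,w(x,t)\,\delta(z-\phi(x,t))\,dx,\qquad R_t=R_t^w,\quad \hat R_t=R_t^{\hat w}. \tag{2}$$

For any two smooth weights, $\mathcal N=\int_{\mathbb T}\hat R_t^*R_t\,dt$ has a kernel of the form $a(x,y,\frac{x-y}{|x-y|})/|x-y|$, with $a$ smooth and even in its last argument. It is therefore a classical pseudodifferential operator of order $-1$, and for our weights its principal symbol is positive over $\bar\Omega$; see, e.g., [7]. Gårding's inequality gives constants $c',c''>0$ with

$$\operatorname{Re}\langle\mathcal Nu,u\rangle\ge c'\|u\|_{H^{-1/2}}^2-c''\|u\|_{H^{-1}}^2,\qquad \operatorname{supp}u\subset\bar\Omega. \tag{3}$$

The *eigenvalues of the pair* are the nonzero eigenvalues of the compact operator $\mathcal N_\Omega u=(\mathcal Nu)|_\Omega$ on $L^2(\Omega)$. We also count $0$ if $\mathcal Nu$ vanishes in $\Omega$ for some nonzero $u\in H^{-1/2}$ supported in $\bar\Omega$. Adapting the terminology of [29], we call the pair *valid* if all its eigenvalues have positive real part, and *unstable* if one has negative real part.

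Let $V$ be the space of images that are constant on each of $N\times N$ pixels, and let $\Pi$ be the orthogonal projection onto $V$. Let $Q$ average over detector bins of width $d$. Let $\hat Q$ be either $Q$, or $Q$ followed by linear interpolation between bin centers. For views $t_1,\dots,t_p$, extended periodically, define

$$A_j=QR_{t_j}|_V,\qquad B_j=\Pi\hat R_{t_j}^*\hat Q. \tag{4}$$

Let $A$ stack $A_1,\dots,A_p$, and put $B=(B_1,\dots,B_p)$. The resolution of the data is $M=\min(p,1/d)$.

**2.2. The Order of the Views.** Fix $K\ge1$. A block $W$ is *even* if every arc $I\subset\mathbb T$ contains $|W||I|$ of the points $t_j$, $j\in W$, up to an error of at most $K$. For such a block, Koksma's inequality [19] states that

$$\Big|\sum_{j\in W}f(t_j)-|W|\int_{\mathbb T}f\Big|\le K\int_{\mathbb T}|f'|. \tag{5}$$

The order is *$K$-spread* if, for each $1\le m\le p$, the indices $1,\dots,p$ can be cut into even blocks with lengths in $[m/K,m]$.

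Digit reversal with radices at most $K$ [8], [12] is $K$-spread, since its aligned blocks are shifted equispaced grids. The golden-ratio order [18] is $3$-spread when $p$ is a Fibonacci number. Indeed, a block of Fibonacci length $m$ lies within $1/m$ of an equispaced grid, and $p$ is a sum of copies of any two consecutive smaller Fibonacci numbers.

**2.3. Main Results.** Put $T_{n,j}=(I-\omega B_nA_n)\cdots(I-\omega B_{j+1}A_{j+1})$ and $T_n=T_{n,0}$, and write $x^n=S_nb$. If $b=Av+\delta b$ with $v\in V$, then

$$x^n-v=-T_nv+S_n\delta b. \tag{6}$$

The two terms are the iteration error and the noise error.

**Theorem 1.** *Assume that the pair is valid and the order is $K$-spread, and let $0<s<1/2$. There is a constant $c_0$, and for each $\eta>0$ a constant $c>0$, such that the following holds whenever*

$$N,M\ge c_0,\qquad 0<\omega\le c/\log M,\qquad \omega n\le cM. \tag{7}$$

(a) *The row iteration follows the simultaneous iteration:* $\ \|T_n-(I-\tfrac{\omega}{p}BA)^n\|\le\eta$.

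(b) *For $\bar x\in H^s(\Omega)$ we have* $\ \|T_n\Pi\bar x\|\le c_0(\omega n)^{-s}\|\bar x\|_{H^s(\Omega)}$.

(c) *We have $\|S_n\|\le c_0\sqrt{\omega\lceil n/p\rceil}$. If $c_0\le\omega n\le N$, then also $\|S_n\|\ge c_0^{-1}\sqrt{\omega n/p}$.*

(d) *If $M\ge N/c$, the condition $\omega n\le cM$ can be dropped, and $\|T_n\|\le c_0\exp(-\omega n/(c_0N))$.*

*The constants depend only on the geometry, the weights, $K$ and $s$, and $c$ also on $\eta$.*

With $\omega=c/\log M$ and $p\asymp N$, part (d) gives $O(\log N)$ sweeps per digit.

**Theorem 2.** *Assume that the pair is unstable and the order is $K$-spread. There is $c>0$ such that $\rho(T_p)\ge e^{c\omega p}$ whenever $N,M\ge1/c$ and $0<\omega\le c/\log M$.*

## 3. Frequency Analysis of the Discretized Pair.

Fix $\gamma$ with $s<\gamma<1/2$, and put

$$J=\lfloor\log_2M\rfloor,\qquad C_j=B_jA_j,\qquad \bar C=\Pi\mathcal N|_V+2^{-J}I.$$

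We use two standard facts about piecewise constant approximation. The operators $\Pi$, $Q$ and $\hat Q^*$ are bounded on $H^r$ for $|r|<1/2$, uniformly in the grids. Moreover, $I-Q$ and $I-\hat Q^*$ map $H^\gamma$ to $L^2$ with norm $\lesssim d^\gamma$. For $\hat Q$, note that linear interpolation of bin values is a moving average of width $d$.

**3.1. Frequency Bands.** Let $\psi_i(x)=\cos(\pi i_1x_1)\cos(\pi i_2x_2)$. For $0\le i_1,i_2<N$, the functions $\Pi\psi_i$ are multiples of the discrete cosine vectors. They form an orthogonal basis of $V$, and $\|\Pi\psi_i\|\ge(4/\pi^2)\|\psi_i\|$. Let $V_k$ be spanned by those with $2^k\le1+|i|_\infty<2^{k+1}$. It is nonzero exactly when $2^k\le N$.

For $k<J$ let $P_k$ be the orthogonal projection onto $V_k$, and let $P_J=I-\sum_{k<J}P_k$. Define

$$\|u\|_r^2=\sum_{k=0}^J4^{kr}\|P_ku\|^2.$$

On the detector, let $F_l$ project onto the frequencies $2^l\le1+|\sigma|<2^{l+1}$ for $l<J$, and let $F_J$ project onto the remaining ones. We claim that

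$$\|v\|_{H^r}\lesssim2^{kr}\|v\|,\qquad v\in P_kV, \tag{8}$$

for $-1\le r\le0$, and also for $0<r<1/2$ if $k<J$.

Any $v\in\sum_{k'\ge k}V_{k'}$ is orthogonal to all $\psi_i$ with $1+|i|_\infty<2^k$. These cosines approximate every $g\in H^1$ on $\Omega$ with error $\lesssim2^{-k}\|g\|_{H^1}$. This gives (8) for $r=-1$, and hence for $-1\le r\le0$. Next, each $v\in V_k$ equals $\Pi g$, where $g$ is a cosine polynomial times a fixed cutoff function and $\|g\|_{H^r}\lesssim2^{kr}\|v\|$ for $0\le r\le1$. The boundedness of $\Pi$ gives the rest of the claim.

Now write $u=\sum u_k$ with $u_k=\Pi g_k\in V_k$, and put $\Sigma=\sum2^{-k}\|u_k\|^2$. Real interpolation between $H^{-1}$ and $L^2$ gives $\|u\|_{H^{-1/2}}^2\lesssim\Sigma$. Interpolation between $L^2$ and $H^1$ shows that $g=\sum2^{-k}g_k$ satisfies $\|g\|_{H^{1/2}}^2\lesssim\Sigma$. Since $\langle u,g\rangle=\Sigma$, we also get $\Sigma\lesssim\|u\|_{H^{-1/2}}^2$. Thus

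$$\|u\|_{-1/2}^2\asymp\|u\|_{H^{-1/2}}^2+2^{-J}\|u\|^2. \tag{9}$$

**3.2. Sums over Blocks of Views.** For every smooth weight and $-3/2\le r\le1/2$,

$$\int_{\mathbb T}\Big(\|R^w_tu\|_{H^{r+1/2}}^2+\|\partial_tR^w_tu\|_{H^{r-1/2}}^2\Big)dt\lesssim\|u\|_{H^r}^2. \tag{10}$$

For the first term and $r=-1/2$, this holds because the normal operator has order $-1$. For a smooth vector field $X$ we have

$$R_t^w(X\cdot\nabla u)=\partial_zR_t^{wX\cdot\nabla\phi}u-R_t^{\operatorname{div}(wX)}u.$$

The choice $X=\nabla\phi/|\nabla\phi|^2$ gives the case $r=1/2$. The coordinate fields give $r=-3/2$, on writing $u=u_0+\partial_1u_1+\partial_2u_2$ with $u_i\in H^{-1/2}$. Interpolation covers the other values. The second term in (10) is then bounded by means of $\partial_tR^w_t=R_t^{\partial_tw}-\partial_zR_t^{w\partial_t\phi}$.

A block with $|W|\le m\le p$ is covered by at most $K+2$ even blocks of length at most $m$. Apply (5) to $f(t)=\|R_tu\|_{H^r}^2$, first for smooth $u$. Since $|f'|\le2\|R_tu\|_{H^{r+1/2}}\|\partial_tR_tu\|_{H^{r-1/2}}$, we obtain from (10)

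$$\sum_{j\in W}\|R_{t_j}u\|_{H^r}^2\lesssim m\|u\|_{H^{r-1/2}}^2+\|u\|_{H^r}^2,\qquad|r|\le1/2. \tag{11}$$

The same holds for $\hat R$. These estimates lead to the three properties that we need.

**Proposition 3.** *Let the order be $K$-spread.*

(H1) *For $G_j=A_j$ or $G_j=B_j^*$, and every block $W$,*
$$\|F_lG_WP_k\|\lesssim2^{-\gamma|k-l|}(1+2^{-k}|W|)^{1/2}.$$

(H2) *We have $\|P_l\bar CP_k\|\lesssim2^{-(k+l)/2-\gamma|k-l|}$. If $L\ge2$ is an integer and $m=L2^{\max(k,l)}\le2^J$, the indices can be cut into blocks $W$ with lengths in $[m/K,m]$ such that*
$$\Big\|P_l\sum_{j\in W}(C_j-\bar C)P_k\Big\|\lesssim L^{-\gamma}m\,2^{-(k+l)/2}.$$

(H3) *If the pair is valid and $N,M$ are large enough, then $\|u\|_{-1/2}\lesssim\|(\lambda+\bar C)u\|_{1/2}$ uniformly for $\operatorname{Re}\lambda\ge0$.*

*Proof.* For (H1) it suffices to take $|W|\le2^k$. Combine (8), (11) and the boundedness of $Q$ and $\hat Q^*$, with $r=\gamma$, $0$ or $-\gamma$ according as $l>k$, $l=k$ or $l<k$.

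The first bound in (H2) follows from (8) and $|\langle\mathcal Nu,v\rangle|\lesssim\|u\|_{H^{-1/2\pm\gamma}}\|v\|_{H^{-1/2\mp\gamma}}$. For the second, take the even blocks of Section 2.2 and unit vectors $u\in P_kV$, $v\in P_lV$. By (5) and (10) with $r=0$,

$$\Big|\sum_{j\in W}\langle R_{t_j}u,\hat R_{t_j}v\rangle-|W|\langle\mathcal Nu,v\rangle\Big|\lesssim1\le L^{-1}m\,2^{-(k+l)/2}.$$

The shift in $\bar C$ contributes at most $|W|2^{-J}\le1$. By (8) and (11) with $r=0,\gamma$, inserting $Q$ and $\hat Q^*$ changes the sum by $\lesssim(d\,2^{\max(k,l)})^\gamma m\,2^{-(k+l)/2}$. Finally, $d\,2^{\max(k,l)}\le1/L$.

For (H3) we use a compactness argument in the manner of Schatz [26]. If (H3) fails, there is a sequence of grids with $N,M\to\infty$, together with $\lambda_i$ and $u_i$, such that

$$\operatorname{Re}\lambda_i\ge0,\qquad\|u_i\|_{-1/2}=1,\qquad\|(\lambda_i+\bar C)u_i\|_{1/2}\to0.$$

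Pairing with $u_i$ gives $|\lambda_i|\le|\lambda_i|\|u_i\|^2\lesssim1$. By (3) and (9), the real part of the same pairing gives $\|u_i\|_{H^{-1}}\gtrsim1$. Along a subsequence, $\lambda_i\to\lambda$ and $u_i\to u\ne0$, weakly in $H^{-1/2}$ and strongly in $H^{-1}$. Pairing with $\Pi g$ for $g\in C_c^\infty(\Omega)$ shows that $\mathcal Nu=-\lambda u$ in $\Omega$. If $\lambda\ne0$, then $\|u_i\|$ is bounded and $u\in L^2$. In either case $-\lambda$ is an eigenvalue of the pair, which contradicts validity. ∎

## 4. Convergence Analysis of the Row Iteration.

Properties (H1)–(H3) are unchanged if the index $j$ is shifted. They are also unchanged if $j$ is reversed and $(A_j,B_j,\bar C)$ is replaced by $(B_j^*,A_j^*,\bar C^*)$. The estimates derived from them therefore apply from any starting index, and to this *adjoint iteration*.

**4.1. The Averaged Iteration.** Put $\bar T=I-\omega\bar C$ and $D=\sum_k2^{-k}P_k$. We use the theorem of Lyubich [21] and Nagy and Zemánek [22]: if $\|(\zeta-1)(\zeta-T)^{-1}\|\le\kappa$ for $|\zeta|>1$, then $\|T^n\|+n\|T^n(I-T)\|$ is bounded in terms of $\kappa$.

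**Lemma 4.** *For small enough $\omega$ and $0\le r\le1/2$,*

$$\|\bar T^nu\|_r\lesssim\|u\|_r,\qquad\|\bar T^nu\|\lesssim(\omega n)^{-r}\|u\|_r. \tag{12}$$

*If $v_j=\bar Tv_{j-1}+\omega f_j$, then*

$$\omega\sum_{j=0}^n\|v_j\|_{-1/2}^2\lesssim\|v_0\|^2+\omega\sum_{j=1}^n\|f_j\|_{1/2}^2. \tag{13}$$

*Proof.* By (H2), $\|\bar Cu\|_{1/2}\lesssim\|u\|_{-1/2}$. With (H3) this gives

$$\|u\|_{-1/2}+|\lambda|\,\|u\|_{1/2}\lesssim\|(\lambda+\bar C)u\|_{1/2},\qquad\operatorname{Re}\lambda\ge0.$$

By Neumann series the bound extends to a fixed sector larger than the half-plane, and to all large $|\lambda|$. For small $\omega$, these regions contain $\lambda=(\zeta-1)/\omega$ for every $|\zeta|\ge1$.

Since $\zeta-\bar T=\omega(\lambda+\bar C)$, the quoted theorem applies in the norm $\|\cdot\|_{1/2}$. Hence $\bar T^n$ is bounded in that norm, and

$$\|\bar T^nu\|_{-1/2}\lesssim\|\bar C\bar T^nu\|_{1/2}\lesssim(\omega n)^{-1}\|u\|_{1/2}.$$

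The same argument for $\bar T^*$ shows that $\bar T^n$ is bounded in $\|\cdot\|_{-1/2}$. Interpolation gives (12).

For $v_0=0$, (13) follows from the resolvent bound on $|\zeta|=1$ and Parseval's identity. In general, subtract $u_j=(I-\omega D)^jv_0$. This sequence satisfies $\omega\sum\|u_j\|_{-1/2}^2\le\|v_0\|^2$ and $u_j=\bar Tu_{j-1}+\omega(\bar C-D)u_{j-1}$. ∎

**4.2. Averaging along a Sequence of Images.** For $u=(u_0,\dots,u_n)$ define

$$\alpha_k^2=\omega2^{-k}\sum_j\|P_ku_j\|^2,\qquad\beta_k^2=\sup\sum_{(i,i']}\frac{\|P_k(u_{i'}-u_i)\|^2}{\omega\,(1+2^{-k}(i'-i))},\qquad\mu_k=\max_j\|P_ku_j\|,$$

where the supremum is over families of disjoint intervals. Put $\nu_k=\alpha_k+\beta_k+\mu_k$ and $\|u\|_\star^2=\sum_k\nu_k^2$. Let $\operatorname{var}(u)^2=\sup\sum\|u_{i'}-u_i\|^2$ be the unweighted quadratic variation, and let $\operatorname{var}_W$ be its restriction to a block. Norms of this kind are familiar from dispersive equations [17]. We have

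$$\operatorname{var}(P_ku)\lesssim\alpha_k+\beta_k,\qquad\text{and hence}\qquad\mu_k\lesssim\|P_ku_0\|+\alpha_k+\beta_k. \tag{14}$$

To see this, let $m=\lceil2^k/\omega\rceil$. Intervals of length at most $m$ contribute at most $3\beta_k^2$. In a longer interval, compare each endpoint with the term of least norm among the $m$ nearest indices of that interval. The squares of these terms sum to $\lesssim\alpha_k^2$, and the squared differences to $\lesssim\beta_k^2$.

We also need the dyadic argument of Rademacher and Menshov, which underlies the triangular truncation bounds in [24]. For arbitrary operators $G_j$ and $i\in W$,

$$\Big(\sum_{j\in W}\|G_j(u_j-u_i)\|^2\Big)^{1/2}\le(1+\lceil\log_2|W|\rceil)\,\|G_W\|\operatorname{var}_W(u). \tag{15}$$

Indeed, number $W$ from $0$, put $j_r=2^r\lfloor j/2^r\rfloor$, and write $u_j-u_0=\sum_r(u_{j_r}-u_{j_{r+1}})$. On each dyadic block of length $2^{r+1}$, the $r$th term vanishes on the first half and equals one fixed increment of $u$ on the second half. Each $r$ thus contributes at most $\|G_W\|\operatorname{var}_W(u)$, and so does $u_0-u_i$.

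Write $[y]^2=\omega\sum_{j=1}^n\|y_j\|^2$. Let $2^k\le m\le2^J$, and cut $1,\dots,n$ into blocks of length at most $m$, all but the first and last having length at least $m/K$. Let $u^\flat$ be obtained from $P_ku$ by replacing all terms in each block by the one of least norm. We have $\sum_W\operatorname{var}_W(P_ku)^2\le2\omega m2^{-k}\beta_k^2$. So (H1) and (15) give, for $G_j=A_j$ or $B_j^*$,

$$[F_lG(P_ku-u^\flat)]\lesssim2^{-\gamma|k-l|}\,\omega J\,m2^{-k}\beta_k, \tag{16}$$

$$[F_lGu^\flat]\lesssim2^{-\gamma|k-l|}\big(\alpha_k+(\omega m2^{-k})^{1/2}\mu_k\big). \tag{17}$$

The last term accounts for the two end blocks. Taking $m=2^k$ and assuming $\omega J\le1$, we get

$$[F_lGP_ku]\lesssim2^{-\gamma|k-l|}\alpha'_k,\qquad\alpha'_k:=\alpha_k+\sqrt{\omega J}\,\nu_k. \tag{18}$$

These bounds hold whether $G_j$ acts on $u_j$ or on $u_{j-1}$. They yield the central estimate.

**Lemma 5.** *For every $\eta>0$ there is $c>0$ such that, if $\omega J\le c$ and $\omega n\le c2^J$, all sequences $u,v$ satisfy*

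$$\omega\Big|\sum_{j=1}^n\langle(C_j-\bar C)u_{j-1},v_j\rangle\Big|\le\eta\,\|u\|_\star\|v\|_\star.$$

*Proof.* Let $\Delta_{kl}$ be the left-hand side for the sequences $P_ku$ and $P_lv$. Expanding $\langle A_j\,\cdot\,,B_j^*\,\cdot\,\rangle$ in detector bands, we obtain from (18) and (H2)

$$\Delta_{kl}\lesssim(1+|k-l|)\,2^{-\gamma|k-l|}\alpha'_k(u)\,\alpha'_l(v).$$

Fix $q$ so large that the terms with $|k-l|>q$ contribute at most $\frac\eta2\|u\|_\star\|v\|_\star$. For the other terms put $m=L2^{\max(k,l)}$, so that $m2^{-k}$ and $m2^{-l}$ are at most $L2^q$. Below, $\kappa$ denotes constants that depend on $q$ and $L$.

If $m>2^J$, then $\alpha_k^2\le2\omega n2^{-k}\mu_k^2\le2cL2^q\nu_k^2$. The preceding bound then gives $\Delta_{kl}\le\kappa\sqrt c\,\nu_k(u)\nu_l(v)$.

If $m\le2^J$, intersect the blocks of (H2) with $1,\dots,n$, and replace $P_ku$ and $P_lv$ by $u^\flat$ and $v^\flat$. By (16) and (17), the term with $C_j$ changes by at most $\kappa c\,\nu_k(u)\nu_l(v)$. So does the term with $\bar C$, because

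$$\omega2^{-k}\sum_j\|P_ku_j-u_j^\flat\|^2\le2(\omega m2^{-k}\beta_k)^2.$$

After the replacement, the two end blocks contribute at most $\kappa\omega\mu_k(u)\mu_l(v)$. By (H2), the other blocks contribute

$$\lesssim L^{-\gamma}\,\omega m\,2^{-(k+l)/2}\sum_W\|u_W^\flat\|\,\|v_W^\flat\|\lesssim L^{-\gamma}\alpha_k(u)\alpha_l(v).$$

Altogether, the terms with $|k-l|\le q$ sum to $\lesssim(2q+1)(L^{-\gamma}+\kappa\sqrt c)\|u\|_\star\|v\|_\star$. Choose first $L$ and then $c$. ∎

**4.3. Stability and Comparison.** Let $e_j=T_je_0$ and $y_j=A_je_{j-1}$, and let $\alpha_k,\beta_k,\nu_k$ refer to the sequence $e$. Its increments are $-\omega B_jy_j$, so (H1) and (18) give

$$\beta_k\lesssim\sum_l2^{-\gamma|k-l|}[F_ly],\qquad[F_ly]\lesssim\sum_k2^{-\gamma|k-l|}\big(\alpha_k+\sqrt{\omega J}\,\nu_k\big).$$

Let $\vartheta_k$ be weights with $1\le\vartheta_{k+1}/\vartheta_k\le2^r$ for a fixed $r<\gamma$. Convolution with $2^{-\gamma|k|}$ is bounded on the corresponding weighted $\ell^2$ space. Using (14) and absorbing the term with $\sqrt{\omega J}$, we find for small $\omega J$

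$$\sum_k\vartheta_k^2\big(\nu_k^2+[F_ky]^2\big)\lesssim\sum_k\vartheta_k^2\big(\|P_ke_0\|^2+\alpha_k^2\big). \tag{19}$$

We bound the $\alpha_k$ by duality. Given $v_n$ and $f_0,\dots,f_{n-1}$, define $v_{j-1}=\bar T^*v_j+\omega f_{j-1}$. By the Cauchy–Schwarz inequality, $\beta_k(v)^2\le\omega2^k\sum_j\|P_k(f_{j-1}-\bar C^*v_j)\|^2$. Hence (13) and (14), in reversed time, give

$$\|v\|_\star^2\lesssim\|v_n\|^2+\omega\sum_j\|f_j\|_{1/2}^2.$$

Summing the differences of $\langle e_j,v_j\rangle$ yields

$$\langle e_n,v_n\rangle+\omega\sum_{j<n}\langle e_j,f_j\rangle=\langle e_0,v_0\rangle-\omega\sum_{j=1}^n\langle(C_j-\bar C)e_{j-1},v_j\rangle. \tag{20}$$

Take $v_n=e_n$ and $f_j=De_j$. The left-hand side becomes

$$X^2:=\|e_n\|^2+\omega\sum_{j<n}\|e_j\|_{-1/2}^2\ge\sum_k\alpha_k^2,$$

and $\|v\|_\star\lesssim X$. Lemma 5 and (19) with $\vartheta_k=1$ give $X\lesssim\|e_0\|+\eta(\|e_0\|+X)$. So $X\lesssim\|e_0\|$ for small $\eta$. With $f_j=0$ and arbitrary $v_n$, (20) then gives $\|T_n-\bar T^n\|\lesssim\eta$. After rescaling $\eta$, we have proved the following.

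**Proposition 6.** *For every $\eta>0$ there is $c>0$ such that $\omega J\le c$ and $\omega n\le c2^J$ imply*

$$\|T_n-\bar T^n\|\le\eta,\qquad\|e\|_\star+\operatorname{var}(e)+[y]\lesssim\|e_0\|. \tag{21}$$

*The implied constant does not depend on $\eta$.*

The simultaneous iteration has the form (1) with the constant operators $p^{-1/2}A$ and $p^{-1/2}B$. These satisfy (H1) and (H2) with the same $\bar C$, as one sees by summing over a sweep. Applying Proposition 6 to both iterations proves Theorem 1(a).

*Proof of Theorem 2.* The argument for Proposition 6 used (H3) only through (13). For $\omega n\le2$, (13) holds for every pair, since $\|\bar C\|\lesssim1$.

Let $n_1=\lceil1/\omega\rceil$, and extend the iteration operators by the identity on $V^\perp\subset L^2(\Omega)$. By compactness, $\Pi\mathcal N_\Omega\Pi\to\mathcal N_\Omega$ in norm. For small $c$, every product of $n_1$ consecutive steps is therefore as close as we wish to $Z=\exp(-\mathcal N_\Omega)$.

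Choose a circle of radius $\varrho$, with $1<\varrho<\rho(Z)$, that avoids the spectrum of $Z$. Split $x=x_++x_-$ according to the spectrum outside and inside it. In a suitable equivalent norm $\max(|x_+|,|x_-|)$, and for some $\epsilon>0$,

$$|Zx_+|\ge(\varrho+\epsilon)|x_+|,\qquad|Zx_-|\le(\varrho-\epsilon)|x_-|.$$

Every operator within $\epsilon$ of $Z$ preserves the cone $|x_-|\le|x_+|$ and expands its elements by at least $\varrho$. Hence $\|T_{in_1}\|\gtrsim\varrho^i$ for large $i$, and $\rho(T_p)\ge\varrho^{p/n_1}\ge\varrho^{\omega p/2}$. ∎

**4.4. The Iteration Error.** Proposition 6 alone leaves an error of size $\eta$. We remove it by iterating over scales, as is done in homogenization [1]. Fix $s<s_1<s_2<s_3<\gamma$, and put

$$\|u\|_{l,r}^2=\sum_k4^{r\max(k-l,0)}\|P_ku\|^2\asymp\|u\|^2+4^{-lr}\|u\|_r^2.$$

Use (19) with the weights of $\|\cdot\|_{l,s_3}$. The terms $\alpha_k$ with $k\le l$ are controlled by (21). For $k>l$ we have $\alpha_k^2\le2\omega n2^{-l}\nu_k^2$, which is absorbed if $\omega n2^{-l}$ is below a small constant. For such $n$, $T_n$ is bounded in $\|\cdot\|_{l,s_3}$. By composition, it is bounded by a constant $\kappa_q$ when $\omega n\le2^{l+q+1}$.

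By (12), $\bar T^n$ is bounded in the same norm. Interpolation with (21) gives

$$\|(T_n-\bar T^n)u\|_{l,s_2}\le\kappa_q'\,\eta^{1-s_2/s_3}\|u\|_{l,s_2}.$$

If also $\omega n\ge2^{l+q}$, then (12) gives $\|\bar T^nu\|_{l+q,s_2}\lesssim2^{-qs_2}\|u\|_{l,s_2}$. We fix $q$ large and then take $\eta$ small. For $n=\lceil2^{l+q}/\omega\rceil$ in the range of Proposition 6, it follows that

$$\|T_nu\|_{l+q,s_2}\le2^{-qs_1}\|u\|_{l,s_2}.$$

Start with $u\in P_kV$ and apply this estimate in successive stages, with $l=k,k+q,k+2q,\dots$. If exactly $i$ stages are complete at step $n$, then $\omega n\lesssim2^{k+iq}$. The remaining steps are bounded by (21). Thus

$$\|T_nP_k\|\lesssim\min\big(1,(2^k/(\omega n))^{s_1}\big). \tag{22}$$

By (8) and duality, $\|P_k\Pi\bar x\|\lesssim2^{-ks}\|\bar x\|_{H^s(\Omega)}$. Summing over $k$ proves Theorem 1(b).

**4.5. The Noise Error Due to $\delta b$.** For $g\in V$ we have

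$$\langle S_n\delta b,g\rangle=\omega\sum_{j=1}^n\langle\delta b_j,B_j^*T_{n,j}^*g\rangle.$$

The vectors $B_j^*T_{n,j}^*g$ form the sequence $y$ of the adjoint iteration. So (21) gives the upper bound in Theorem 1(c).

For the lower bound, choose $k$ so that $2^k$ is a small fixed fraction of $\omega n$, within a factor of two. When $c_0\le\omega n\le N$, there is a unit vector $v\in P_kV$. By (22), $S_nAv=v-T_nv$ has norm at least $1/2$. By (H1), $\|Av\|^2\lesssim p2^{-k}\lesssim p/(\omega n)$. This proves (c).

For (d), note that $\|u\|_{1/2}\le\sqrt N\|u\|$. By (12) there is $n_0\asymp N/\omega$ with $\|\bar T^{n_0}\|\le1/4$. If $M/N$ is large enough, Proposition 6 applies to $n_0$ steps. Any $n_0$ consecutive steps of either iteration then have norm at most $1/2$, which gives the exponential bound. Parts (a)–(c) extend to all $n$ by cutting the iteration into stretches of $n_0$ steps, telescoping in (a), and using the geometric decay. This completes the proof of Theorem 1. ∎

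We can now allow data from an image that does not lie in $V$.

**Corollary 7.** *Under the assumptions of Theorem 1, let $b_j=QR_{t_j}\bar x+\delta b_j$, with $\|\bar x\|_{H^s(\Omega)}\le1$ and $\|\delta b\|\le\sqrt p\,\delta$. If $n$ is a multiple of $p$ and $\tau=\omega n\le c\min(M,N)$, then*

$$\|x^n-\bar x\|\lesssim\tau^{-s}+\sqrt\tau\,\delta.$$

*Proof.* The function $u=\bar x-\Pi\bar x$ satisfies $\|u\|\lesssim N^{-s}$ and $\|u\|_{H^{-1/2}}\lesssim N^{-s-1/2}$. By (11),

$$\|b-A\Pi\bar x\|\lesssim\sqrt p\,\delta+(1+p/N)^{1/2}N^{-s}. \tag{23}$$

Insert this and Theorem 1(b), (c) into (6). ∎

When $\tau\asymp\delta^{-2/(2s+1)}$ is admissible, the error is $O(\delta^{2s/(2s+1)})$, the optimal order for the Radon transform [23, Chapter IV]. Any admissible $\tau$ can be reached in $O(\log M)$ sweeps.

**4.6. The Error Due to $E_1$ and $E_2$.** As in [5], we now allow arbitrary further errors, $\tilde A=A+E_1$ and $\tilde B=B+E_2$. A tilde marks the quantities of the resulting row iteration.

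**Proposition 8.** *Let the pair be valid and the order $K$-spread, assume (7), and put*

$$\varepsilon=\sqrt{\omega\lceil n/p\rceil}\,(\|E_1\|+\|E_2\|)\log(2n).$$

*If $\varepsilon\log(2n)$ is below a small constant, then $\|\tilde T_n-T_n\|\lesssim\varepsilon$ and $\|\tilde S_n\|\lesssim\sqrt{\omega\lceil n/p\rceil}$.*

*Proof.* We may assume $\varepsilon>0$. We factor the perturbation as in Kato's smoothness method [15]:

$$\tilde B_j\tilde A_j-C_j=\mathsf B_j\mathsf A_j,\qquad\mathsf A_j=\begin{pmatrix}\varepsilon^{1/2}A_j\\\varepsilon^{-1/2}E_{1,j}\end{pmatrix},\qquad\mathsf B_j=\big(\varepsilon^{-1/2}E_{2,j},\ \varepsilon^{1/2}\tilde B_j\big).$$

By (15) and (21), $[E_1e]\lesssim\varepsilon\|e_0\|$ along every unperturbed trajectory. The same holds for $E_2^*$ along the adjoint iteration. Hence the maps

$$O_af=\big(\sqrt\omega\,\mathsf A_iT_{i-1,a}f\big)_{a<i\le n},\qquad Z_a\xi=\sqrt\omega\sum_{j=1}^aT_{a,j}\mathsf B_j\xi_j$$

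have norms $\lesssim\sqrt\varepsilon$.

Let $\mathcal K$ be strictly lower triangular, with entries $\omega\mathsf A_iT_{i-1,j}\mathsf B_j$ for $i>j$. Each rectangle $j\le a<i$ of $\mathcal K$ equals $O_aZ_a$. Repeated bisection of the index range therefore gives $\|\mathcal K\|\lesssim\varepsilon\log(2n)$, so $\|\mathcal K\|\le1/2$. Variation of constants yields

$$\tilde T_n-T_n=-Z_n(I+\mathcal K)^{-1}O_0,\qquad\tilde S_n\delta b=Z_n(I+\mathcal K)^{-1}\xi,$$

where $\xi_j=(0,\sqrt{\omega/\varepsilon}\,\delta b_j)$. Both bounds follow. ∎

## 5. Special Cases and Examples.

**5.1. Different Discretization Schemes.** Consider parallel beams with unit weights, and put $h=1/N$. A *footprint discretization* assigns to the bin with center $z_i$ the value

$$h^2\sum_xu(x)\,\kappa_j(z_i-x\cdot\theta(t_j)).$$

The sum runs over the pixel centers, and the Fourier transforms of the kernels must satisfy

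$$|\mathcal F\kappa_j(\sigma)-1|\lesssim h|\sigma|,\qquad|\mathcal F\kappa_j(\sigma)|\lesssim(1+h|\sigma|)^{-2}.$$

For $d\asymp h$ this covers the strip, Joseph, pixel-driven and distance-driven schemes. Each of their kernels is a convolution of normalized box functions of width $\lesssim h$, at least two of which have width $\asymp h$. Approximation properties of ray-driven and pixel-driven schemes are studied in [2], [13].

Combining two schemes often gives a matrix $\tilde B\tilde A$ with eigenvalues in the left half-plane [4], [10]. The next result needs no assumption on these eigenvalues.

**Theorem 9.** *Let $\tilde A$ and $\tilde B^*$ be any two footprint discretizations, with $p\asymp1/d\asymp N$, $N$ large enough, and a $K$-spread order. Let the data be as in Corollary 7, with $0<s<1/2$. There is $c>0$ such that, if $n$ is a multiple of $p$ and $\tau=\omega n\le cN/\log^4(2n)$, then*

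$$\|\tilde x^n-\bar x\|\lesssim\tau^{-s}+\sqrt\tau\,\big(\delta+N^{-1/2}\log(2n)\big).$$

*In particular, one sweep with a suitable $\omega$ has error $O\big((\delta+N^{-1/2}\log N)^{2s/(2s+1)}\big)$.*

*Proof.* We compare with the matched strip pair $(A,A^*)$, which has the form (4) and is valid by Section 5.2. We first show that $E=\tilde A-A$ has norm $\lesssim1$. The same argument applies to $\tilde B^*-A$.

Poisson summation and the Cauchy–Schwarz inequality give

$$d\sum_i|g(z_i)|^2\lesssim\int(1+d|\sigma|)^{3/2}|\mathcal Fg(\sigma)|^2d\sigma.$$

With $\Phi(\xi)=h^2\sum_xu(x)e^{-ix\cdot\xi}$ and $\chi(r)=\min(r^2,r^{-5/2})$, it follows that

$$\|E_ju\|^2\lesssim\int\chi(h|\sigma|)\,|\Phi(\sigma\theta(t_j))|^2d\sigma.$$

We sum over $j$ by (5) and pass to Cartesian coordinates:

$$\|Eu\|^2\lesssim\int_{\mathbb R^2}\chi(h|\xi|)\,(1+p/|\xi|)\,\big(|\Phi|^2+|\nabla\Phi|^2\big)\,d\xi.$$

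The last factor is $2\pi/h$-periodic, and its integral over a period cell is $\lesssim\|u\|^2$. The suprema of the remaining factor over the cells have a bounded sum, because $ph\lesssim1$ and $5/2>2$. Hence $\|E\|\lesssim1$.

Proposition 8 now applies with $\varepsilon\lesssim\sqrt{\tau/N}\log(2n)$. By (23), $\|b-\tilde A\Pi\bar x\|\lesssim\sqrt p\,\delta+1$. The error bound follows from (6) and Theorem 1(b). For the last statement take $n=p$ and $\tau=(\delta+N^{-1/2}\log N)^{-2/(2s+1)}$, which is admissible for large $N$. ∎

**5.2. Valid and Unstable Pairs.** For parallel beams, the kernel of $\mathcal N$ is

$$\frac1{2\pi|x-y|}\sum_\pm\hat w(x,t_\pm)\,w(y,t_\pm),$$

where $t_\pm$ are the two opposite views in which $x$ and $y$ lie on one ray.

Suppose that $w=a(x)(1+o(x,t))$ and $\hat w=\hat a(x)$ near $\bar\Omega$, where $a,\hat a>0$, $|o|<1$ and $o(x,t+\frac12)=-o(x,t)$. Then $\mathcal N=\hat a\,\mathcal N_0\,a$, where $\mathcal N_0$ is convolution with $1/(\pi|x|)$ and is positive definite. Pairing the eigenvalue equation with $au/\hat a$ shows that the pair is valid, however large the mismatch.

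Next, let $\chi_1,\chi_2\ge0$ be bump functions with disjoint supports in $\Omega$. Let $g\ge0$ be a narrow bump around a view in which some ray passes through the interiors of both bumps. Put

$$w=\chi_1(x)g(t)+\chi_2(x)g(t+\tfrac12),\qquad\hat w(x,t)=w(x,t+\tfrac12).$$

Then $\mathcal N$ is symmetric, and its quadratic form is negative at $\chi_1-\chi_2$. The resulting negative eigenvalue persists when both weights are made slightly positive on $\bar\Omega$. Thus unstable pairs exist.

**5.3. The Role of the Order.** The following two-dimensional model is an unmatched version of an example in [25]. Let $A_j=\theta(t_j)^T$, and let $B_j$ be $\theta(t_j)$ rotated by $-\varphi$, where $0<\varphi<\pi/2$. The mean of $B_jA_j$ over all angles has eigenvalues $\frac12e^{\pm i\varphi}$. For a $K$-spread order, (H1)–(H3) hold with a single nonzero band and any fixed $J\le\log_2p$. By Lemma 4 and Proposition 6, the iteration converges for all large $p$ and all $\omega\le c$, with $c$ independent of $p$.

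Now use the natural order $t_j=j/p$, and put $\Delta=2\pi/p$. In coordinates that rotate with $\theta(t_j)$, every step is the matrix

$$\begin{pmatrix}\cos\Delta&\sin\Delta\\-\sin\Delta&\cos\Delta\end{pmatrix}\begin{pmatrix}1-\omega\cos\varphi&0\\\omega\sin\varphi&1\end{pmatrix}.$$

At $1$, its characteristic polynomial equals $(2-\omega\cos\varphi)(1-\cos\Delta)-\omega\sin\varphi\sin\Delta$. For $p\ge3$ this is negative when $\omega\sin\varphi>2\tan(\pi/p)$, and the iteration then diverges. In this model any fixed mismatch forces $\omega=O(1/p)$ in the natural order, so the acceleration is lost.

## 6. Conclusion.

For two-dimensional CT with smooth positive weights, fine grids, an evenly spread order and $\omega\le c/\log M$, the unmatched row iteration inherits its stability from the continuous pair. Unstable pairs diverge. For valid pairs, up to a fixed fraction of the resolution limit, each view does the work of a full simultaneous step, the noise error follows a square-root law, and early stopping has the optimal order for $s<1/2$. For parallel beams, mixing standard footprint schemes adds no more to the error bound than noise of level $N^{-1/2}\log N$ in a single sweep.

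The constants are not explicit, and we do not know whether the logarithm in the bound on $\omega$ is necessary. Eigenvalues on the imaginary axis, the line model, the row and column scalings of SART, and cone-beam geometry are not covered.
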